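\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\RR{{\mathbb R}}
\newcommand\E{\operatorname{\mathbb E{}}}
\renewcommand\Pr{\operatorname{\mathbb P{}}}
\newcommand\Bin{\operatorname{Bin}}
\newcommand\floor[1]{\lfloor #1 \rfloor}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\cD{{\mathcal D}}
\newcommand\cF{{\mathcal F}}

\begin{document}
\title{On the differential equation method: a proof by one recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of Warnke's non-asymptotic form of Wormald's differential equation method, for processes with bounded steps and approximately Lipschitz drift. The usual combination of a martingale inequality, Gronwall's inequality and an induction near the boundary is replaced by a one-step recursion for a single random variable. The hypotheses and the approximation error are unchanged, and the failure probability is at least as good.
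\end{abstract}

\section{Introduction}
A random process that takes many small steps tends to follow the differential equation suggested by its expected steps. Results of this kind go back to Kurtz~\cite{Kurtz} for Markov chains (see the survey~\cite{DN}) and to Karp and Sipser~\cite{KS} for algorithms. Wormald~\cite{W95,W99} turned the principle into a general tool for combinatorics, and Warnke~\cite{Warnke} found a sharper, non-asymptotic version with a short proof. That proof first controls the accumulated noise by the Azuma--Hoeffding inequality, and then applies a discrete Gronwall inequality inside an induction that keeps the process in its domain. Bennett and MacRury~\cite{BM} prove a variant, and a one-sided extension, in two similar stages, using Freedman's inequality and critical intervals. The approach of Bohman~\cite{Bohman} (see also~\cite{BD}) chooses error functions in advance, and applies a martingale inequality to two supermartingales for each variable.

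This note proves Warnke's theorem in one stage, without quoting a concentration inequality or a comparison lemma. The whole argument is the usual proof of the Azuma--Hoeffding inequality with two additions: the mean value theorem and Jensen's inequality. The next two subsections recall the setting and explain the idea and its origins. Section~\ref{sec:main} contains the theorem, its proof (Section~\ref{sec:proof}) and some extensions (Section~\ref{sec:ext}). Section~\ref{sec:final} compares the proof with the earlier ones.

\subsection{Flavour of the method}
Throughout, $\norm{\cdot}$ is the maximum norm, and all distances refer to it. We observe a random vector $Y(i)=(Y_1(i),\dots,Y_a(i))$ at steps $i=0,1,2,\dots$, and know that
\begin{itemize}
\itemsep0pt
\item given the past, $Y(i+1)-Y(i)$ has mean close to $F(i/n,Y(i)/n)$, where $F$ is $L$-Lipschitz, and
\item $\norm{Y(i+1)-Y(i)}$ never exceeds $\beta$.
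\end{itemize}
Let $y$ solve $y'(t)=F(t,y(t))$. The aim is to show that, if the error
\begin{equation}\label{eq:X}
X(i):=Y(i)-ny(i/n)
\end{equation}
is initially small compared with $n$, then it is likely to remain so for a number of steps of order~$n$.

\subsection{Motivation: the error in Euler's method}\label{sec:motivation}
Without randomness, $Y(i)/n$ is a perturbed Euler approximation of $y$. In the textbook analysis of that scheme, the numbers $x_i=\norm{X(i)}$ satisfy
\begin{equation}\label{eq:euler}
x_{i+1}\le (1+L/n)x_i+c
\end{equation}
for a small $c$. With $p_i=(1+L/n)^{-i}$ this reads $p_{i+1}x_{i+1}\le p_ix_i+cp_{i+1}$, which telescopes.

For a random process, \eqref{eq:euler} generally needs $c$ of order $\beta$, which is too large. But for $s_i=e^{\theta x_i}$, where $\theta>0$, the same inequality reads
\[
s_{i+1}\le e^{\theta c}s_i^{1+L/n},
\]
and this form survives. If we replace $s_i$, the largest of the $2a$ numbers $e^{\pm\theta X_k(i)}$, by their sum, then it holds in conditional expectation, and the noise adds only $2\theta\beta^2$ to $c$. Multiplying \eqref{eq:euler} by $p_{i+1}$ now corresponds to raising to the power $p_{i+1}\le1$. This is a concave operation, so Jensen's inequality lets us telescope as before.

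The ingredients have precedents. The exponential moment estimate is that of Hoeffding~\cite{Hoeffding} and Azuma~\cite{Azuma}, and sums of hyperbolic cosines are a familiar substitute for the maximum norm, as in Spencer's balancing games~\cite{Spencer}. Altschuler and Talwar~\cite{AT} combine Jensen's inequality with a recursion of the above shape, with exponent less than one, to study the Langevin algorithm in the Euclidean norm. Exponential potentials of the error also give bounds along whole trajectories in stochastic approximation~\cite{CMZ} and in control theory~\cite{LJC}. What we add is the observation that the Lipschitz hypothesis merely raises the sum of exponentials to the power $1+L/n$, and that taking roots then yields the full theorem, with its constants.

\section{Wormald's theorem}\label{sec:main}
The following is \cite[Theorem~2]{Warnke}, with the explicit range of $R$ and $T$ from \cite[Remark~5]{Warnke}. The only change is that $T_0\le T$ replaces $T$ in the failure probability, which is an improvement when $LT>1$.

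\begin{theorem}[Differential equation method]\label{thm:main}
Let $a,n\ge1$ be integers, and let $\delta,L\ge0$ and $\beta,\lambda>0$. Let $\cD\subseteq\RR^{a+1}$ be a bounded domain, and let $F=(F_1,\dots,F_a):\cD\to\RR^a$ satisfy $\norm{F(u)-F(v)}\le L\norm{u-v}$ for all $u,v\in\cD$. Fix $R\ge1$ and $T>0$ such that $t\le T$ and $\norm{F(t,z)}\le R$ for all $(t,z)\in\cD$ with $t\ge0$, and put $T_0:=\min\{T,1/L\}$, where $1/0=\infty$.

Let $(Y(i))_{i\ge0}$ be random vectors in $\RR^a$ adapted to a filtration $(\cF_i)_{i\ge0}$. Suppose that for each $i\ge0$, on the event $(i/n,Y(i)/n)\in\cD$,
\begin{enumerate}
\itemsep0pt
\item[(i)] $\norm{\E(Y(i+1)-Y(i)\mid\cF_i)-F(i/n,Y(i)/n)}\le\delta$, and
\item[(ii)] $\norm{Y(i+1)-Y(i)}\le\beta$.
\end{enumerate}
Suppose also that, for a fixed point $(0,\hat y)\in\cD$,
\begin{enumerate}
\item[(iii)] $\norm{Y(0)-n\hat y}\le\lambda n$.
\end{enumerate}
Let $y$ be the unique solution of $y'(t)=F(t,y(t))$ with $y(0)=\hat y$. Call $\sigma\ge0$ \emph{admissible} if, for every $t\in[0,\sigma)$, the point $(t,y(t))$ lies in $\cD$ at distance at least $3e^{LT}\lambda$ from the boundary. If $\sigma$ is admissible and $\lambda\ge\delta T_0+R/n$, then
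\begin{equation}\label{eq:main}
\max_{0\le i\le\sigma n}\norm{Y(i)-ny(i/n)}<3e^{LT}\lambda n
\end{equation}
fails with probability at most $2ae^{-n\lambda^2/(8T_0\beta^2)}$.
\end{theorem}

\begin{remark}
Suitable $T=T(\cD)$ and $R=R(\cD,F,L)$ exist, since a Lipschitz function on a bounded set is bounded. As in~\cite{Warnke}, the statement relies on the classical fact that a Lipschitz initial value problem has a unique solution, which continues until it approaches the boundary of $\cD$; see \cite[Chapter~2]{Hurewicz}. Thus, if $\sigma$ is admissible, then $\sigma\le T$, and $y$ is defined and $R$-Lipschitz on $[0,\sigma]$.
\end{remark}

\subsection{Proof}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta:=\lambda/(4T_0\beta^2)$ and $m:=\floor{\sigma n}\le Tn$. For $0\le i\le m$ define $X(i)$ by~\eqref{eq:X}, and let
\[
S_i:=\sum_{1\le k\le a}\bigl(e^{\theta X_k(i)}+e^{-\theta X_k(i)}\bigr)\;\ge\; e^{\theta\norm{X(i)}}.
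\]
Let $\tau$ be the first $i\le m$ with $\norm{X(i)}\ge3e^{LT}\lambda n$, and let $\tau:=m$ if there is none.

\smallskip
\emph{One step.} We work on the event $\{i<\tau\}\in\cF_i$. Here $(i/n,Y(i)/n)\in\cD$ because $\sigma$ is admissible, so (i) and~(ii) apply. Write $X_k(i+1)-X_k(i)=\mu_k+\xi_k$, where $\mu_k$ is the conditional mean given~$\cF_i$. By the mean value theorem, the increment of $ny_k$ over $[i/n,(i+1)/n]$ equals $F_k(s,y(s))$ for some $s$ inside this interval. As $R\ge1$, the point $(s,y(s))$ is within $R/n$ of $(i/n,y(i/n))$, which is within $\norm{X(i)}/n$ of $(i/n,Y(i)/n)$. Hence (i) gives
\begin{equation}\label{eq:drift}
|\mu_k|\le\delta+\tfrac Ln\bigl(R+\norm{X(i)}\bigr).
\end{equation}
By (ii) we have $|\xi_k|\le2\beta$, so $e^{\pm\theta\xi_k}\le\cosh(2\theta\beta)\pm\frac{\xi_k}{2\beta}\sinh(2\theta\beta)$ by convexity. Therefore
\begin{equation}\label{eq:noise}
\E(e^{\pm\theta\xi_k}\mid\cF_i)\le\cosh(2\theta\beta)\le e^{2\theta^2\beta^2}=e^{\theta\lambda/(2T_0)}.
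\end{equation}
Put $c:=\delta+LR/n+\lambda/(2T_0)$. By \eqref{eq:drift} and~\eqref{eq:noise}, each of the $2a$ terms of $S_i$ grows in conditional expectation by a factor of at most $e^{\theta c}e^{\theta\norm{X(i)}L/n}\le e^{\theta c}S_i^{L/n}$. Thus
\begin{equation}\label{eq:key}
\E(S_{i+1}\mid\cF_i)\le e^{\theta c}S_i^{1+L/n}\qquad\text{on }\{i<\tau\}.
\end{equation}

\emph{Iteration.} Let $p_i:=(1+L/n)^{-i}$ and $W_i:=S_i^{p_i}$. Since $p_{i+1}\le1$, Jensen's inequality and~\eqref{eq:key} give
\[
\E(W_{i+1}\mid\cF_i)\le\bigl(e^{\theta c}S_i^{1+L/n}\bigr)^{p_{i+1}}=e^{\theta cp_{i+1}}W_i\qquad\text{on }\{i<\tau\}.
\]
As $c\ge0$, it follows that $\E W_{\min\{i+1,\tau\}}\le e^{\theta cp_{i+1}}\E W_{\min\{i,\tau\}}$ for all $i<m$. Now $p_1+\dots+p_m\le\min\{m,n/L\}\le T_0n$, and $cT_0n\le\delta T_0n+R+\lambda n/2\le3\lambda n/2$. Since $W_0\le2ae^{\theta\lambda n}$ by~(iii), we obtain
\begin{equation}\label{eq:W}
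\E W_\tau\le e^{\theta cT_0n}\E W_0\le2ae^{5\theta\lambda n/2}.
\end{equation}
If \eqref{eq:main} fails, then $W_\tau\ge e^{\theta p_\tau\norm{X(\tau)}}\ge e^{3\theta\lambda n}$, because $p_\tau\ge e^{-LT}$. By Markov's inequality this has probability at most $2ae^{-\theta\lambda n/2}=2ae^{-n\lambda^2/(8T_0\beta^2)}$.
\end{proof}

\subsection{Useful extensions}\label{sec:ext}
Nothing below is needed for Theorem~\ref{thm:main}. To show that the argument remains easy to adapt, we derive counterparts of Remark~3 and Lemmas~8--11 of~\cite{Warnke}. Each lemma keeps the assumptions of Theorem~\ref{thm:main}, apart from the changes it names. When $i$ is understood we write $\Delta_k:=Y_k(i+1)-Y_k(i)$, so that $\xi_k=\Delta_k-\E(\Delta_k\mid\cF_i)$.

\subsubsection{Weaker conditions}
The first extension lets us verify (i) and~(ii) only while given events $\mathcal E_i\in\cF_i$ hold, by taking $I$ to be the first $i$ for which $\mathcal E_i$ fails.

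\begin{lemma}[Stopping early]
Let $I$ be a stopping time, and assume (i) and~(ii) only when $i<\min\{I,\floor{\sigma n}\}$ and $\norm{X(i)}<3e^{LT}\lambda n$. Then Theorem~\ref{thm:main} holds with the maximum in~\eqref{eq:main} restricted to $i\le\min\{I,\sigma n\}$.
\end{lemma}
\begin{proof}
Replace $\tau$ by $\min\{\tau,I\}$.
\end{proof}

\begin{lemma}[All initial values at once]
Omit (iii). With probability at least $1-2ae^{-n\lambda^2/(8T_0\beta^2)}$, inequality~\eqref{eq:main} holds simultaneously for all $(0,\hat y)\in\cD$ with $\norm{Y(0)-n\hat y}\le\lambda n$ and all $\sigma$ admissible for the corresponding solution.
\end{lemma}
\begin{proof}
Call a solution $y$ \emph{active} at step $i$ if $\norm{Y(0)-ny(0)}\le\lambda n$ and $\max\{i,1\}/n$ is admissible for~$y$. The set of active solutions is determined by $Y(0)$ and shrinks as $i$ grows. Replace each of the $2a$ terms of $S_i$ by its maximum over the active solutions, or by $0$ if there are none.\footnote{For fixed $\sigma>0$, the solutions on $[0,\sigma]$ for which $\sigma$ is admissible form a compact set in the uniform norm, by the Arzel\`a--Ascoli theorem. So the maxima are attained, and they are upper semicontinuous, hence measurable, functions of $(Y(0),Y(i))$.} Take $m:=\floor{Tn}$, and let $\tau$ be the first $i\le m$ at which some active solution has $\norm{X(i)}\ge3e^{LT}\lambda n$, or $m$ if there is no such~$i$.

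Suppose that $i<\tau$. If no solution is active at step $i+1$, then $S_{i+1}=0$. Otherwise (i) and~(ii) apply, and by~\eqref{eq:drift} every solution active at step $i+1$ satisfies
\[
e^{\pm\theta X_k(i+1)}\le e^{\pm\theta X_k(i)}\cdot e^{\theta(\delta+LR/n)}S_i^{L/n}\cdot e^{\pm\theta\xi_k}.
\]
Since $\xi_k$ does not depend on $y$, we may maximize over $y$ and then apply~\eqref{eq:noise}. So \eqref{eq:key} holds in both cases, and the iteration is unchanged.
\end{proof}

\subsubsection{Larger one-step changes}
The proof of Theorem~\ref{thm:main} gives the failure probability $2ae^{-\theta\lambda n/2}$ for every $\theta>0$ such that
\begin{equation}\label{eq:mgf}
\E(e^{\pm\theta\xi_k}\mid\cF_i)\le e^{\theta\lambda/(2T_0)}\qquad\text{on $\{i<\tau\}$, for all $i$ and $k$.}
\end{equation}
In particular, the next lemma does not need Freedman's inequality.

\begin{lemma}[Steps that are small on average]
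Add to (ii) the condition that $\E(|\Delta_k|\mid\cF_i)\le b$ for all $k$, where $b>0$. Then \eqref{eq:main} fails with probability at most $2ae^{-\min\{n\lambda^2/(4T_0\beta b),\;n\lambda/(2\beta)\}}$.
\end{lemma}
\begin{proof}
Take $\theta:=\min\{\lambda/(2T_0\beta b),1/\beta\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $\E(\Delta_k^2\mid\cF_i)\le\beta b$, we have $\E(e^{\pm\theta\Delta_k}\mid\cF_i)\le\exp\bigl(\pm\theta\E(\Delta_k\mid\cF_i)+\theta^2\beta b\bigr)$. This implies~\eqref{eq:mgf}.
\end{proof}

\begin{lemma}[Rare large steps]
Let $B,x\ge0$ and $\gamma\in[0,1]$. Replace (ii) by the conditions that $|\Delta_k|\le B$ and $\Pr(|\Delta_k|>\beta\mid\cF_i)\le\gamma$ for all $k$, and suppose that $\lambda\ge(\delta+\gamma B)T_0+(R+xB)/n$. Then \eqref{eq:main} fails with probability at most $2ae^{-n\lambda^2/(8T_0\beta^2)}+a\Pr(Z>x)$, where $Z\sim\Bin(\floor{Tn},\gamma)$.
\end{lemma}
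\begin{proof}
Let $N_k(i)$ count the $j<i$ with $|Y_k(j+1)-Y_k(j)|>\beta$. Modify $\tau$ so that we also stop once some $N_k(i)$ exceeds $x$. Each step before $\tau$ increases $N_k$ with conditional probability at most $\gamma$, so $\Pr(\max_kN_k(\tau)>x)\le a\Pr(Z>x)$.

Multiply the terms $e^{\pm\theta X_k(i)}$ of $S_i$ by $e^{\theta B(x-N_k(i))}$. Then $S_i\ge e^{\theta\norm{X(i)}}$ as long as $\max_kN_k(i)\le x$. On $\{i<\tau\}$, the truncated step $\Delta_k':=\Delta_k\mathbf 1_{\{|\Delta_k|\le\beta\}}$ satisfies
\[
\pm\Delta_k-B\bigl(N_k(i+1)-N_k(i)\bigr)\le\pm\Delta_k'
\qquad\text{and}\qquad
|\E(\Delta_k'-\Delta_k\mid\cF_i)|\le\gamma B.
\]
Using $\Delta_k'$ in place of $\Delta_k$ therefore gives~\eqref{eq:key} with $c+\gamma B$ in place of $c$. Since $W_0\le2ae^{\theta(\lambda n+xB)}$ and $(c+\gamma B)T_0n+xB\le3\lambda n/2$, the final bound in~\eqref{eq:W} still holds. If \eqref{eq:main} fails and $\max_kN_k(\tau)\le x$, then $W_\tau\ge e^{3\theta\lambda n}$, and Markov's inequality finishes the proof.
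\end{proof}

\section{Concluding remarks}\label{sec:final}
The elementary estimates \eqref{eq:drift} and~\eqref{eq:noise} also occur in~\cite{Warnke}, the second inside the proof of the Azuma--Hoeffding inequality. The saving lies in the passage from one step to all steps. In~\cite{Warnke} this takes three iterations: one for the exponential moments of the accumulated noise, one for Gronwall's inequality, and one to show that the process stays in $\cD$. In~\cite{BM} the last two are replaced by an analysis of the final crossing of a critical interval. Here there is a single iteration, because \eqref{eq:key} involves no random quantity other than~$S$. The exponents $p_i$ act as the integrating factor, and one stopping time handles both the boundary of $\cD$ and the maximum over $i$. In contrast to Bohman's approach, no time-dependent error function has to be chosen and verified.

Some concentration argument must remain in any proof, since the case $F=0$, $\delta=0$ of Theorem~\ref{thm:main} is a maximal inequality of Azuma--Hoeffding type. Section~\ref{sec:proof} shows that the general case costs only a few lines more than this special one.

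\end{document}
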